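\documentclass[prb,aps,onecolumn]{revtex4}
\usepackage{amsmath,amsfonts}

\newcommand{\e}{\mathrm{e}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\dos}{\langle n(E)\rangle}

\begin{document}

\title{Exact Density of States for five Gaussian Random Matrix Ensembles
  via Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give an elementary proof of the exact formulas of Kalisch and Braak for the
density of states (DOS) of the Gaussian unitary, orthogonal and symplectic
ensembles and of the Gaussian Classes C and D at finite matrix size. The only
input from random matrix theory is the joint distribution of the eigenvalues.
We interpolate a polynomial at the eigenvalues and average the interpolation
formula. This gives the Hermite coefficients of a function whose value at the
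energy $E$ yields the DOS. No Pfaffians, skew-orthogonal polynomials,
supersymmetric integrals or partition functions have to be computed.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

The density of states $\dos$ of a random matrix ensemble is the probability
density of an eigenvalue picked uniformly from the spectrum. For the Gaussian
unitary, orthogonal and symplectic ensembles (GUE, GOE and GSE) it can be
written in terms of Hermite polynomials at every matrix size.\cite{mehta}
Kalisch and Braak\cite{kb} used supersymmetric integrals to derive such
formulas for these three ensembles and for the Classes C and D of Altland and
Zirnbauer.\cite{altz} We give a short new proof of their result:

\emph{Let $N\ge1$. Take the GUE of size $N$ with weight $\exp(-\tr M^2)$, and
the GOE, the GSE, Class D and Class C of size $2N$ with weight
$\exp(-\frac12\tr M^2)$. Then for all real $E$ the DOS is given by
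Eqs.~(\ref{gue}), (\ref{goe}), (\ref{gse}), (\ref{cld}) and (\ref{clc}),
respectively, where (\ref{cld}) is extended to $E=0$ by continuity.}

The GUE and Class C/D already have a short treatment by orthogonal
polynomials, so the difficulty lies in the GOE and the GSE. The shortest
derivations known to us for these two have two stages. One first turns the
eigenvalue integral into a Pfaffian by de Bruijn's formulas, which expresses
the DOS through the inverse of an antisymmetric moment matrix.\cite{tw,lnv}
One then has to invert this matrix, either by constructing skew-orthogonal
polynomials and summing over them,\cite{mehta,afnm} or by Widom's operator
identities.\cite{widom} The supersymmetric
method\cite{kb,ggk,shamis} requires instead a $4\times4$ supermatrix integral
and the evaluation of the singular integrals that it leaves. A further route
characterizes the DOS by a differential equation of fifth order, obtained from
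Selberg correlation integrals and duality.\cite{rf}

Our starting point is that a polynomial of low degree equals its own
interpolant at the eigenvalues. When this identity is averaged, the level
repulsion cancels its denominators. What remains has the form
$f(E)=\int L(y)f(y)\e^{-y^2}\D y$, with a function $L$ whose value at $y=E$
gives the DOS. The choice $f=H_k$ displays the Hermite coefficients of $L$.
For the GUE and Class C/D this is the whole proof. For the GOE and the GSE one
additional number appears, and one linear equation fixes it.

Several ingredients have precedents. For determinantal ensembles, the fact
that random interpolation averages to an orthogonal projection goes back to
Ermakov and Zolotukhin.\cite{ez,kl} It has been applied to polynomial
regression with eigenvalues as nodes.\cite{cms} The unitary kernel is known to
be an averaged product of two characteristic polynomials.\cite{zj} Our
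functions $L$ are, up to weights, the usual scalar kernels, which Gr\"onqvist,
Guhr and Kohler\cite{ggk} and Borodin and Strahov\cite{bs} related to averaged
ratios of characteristic polynomials, by supersymmetry and by Pfaffian algebra
respectively. Closest to our treatment of the GOE and GSE are
Refs.~[\onlinecite{widom}] and [\onlinecite{afnm}]. They show that these
kernels differ from the unitary one by a term of rank one, and they exploit
the operator $\D/\D y-y$, as we do. The reproducing property is implicit in
the lemma of Ref.~[\onlinecite{widom}], where it rests on the Pfaffian
formulas. The contribution of the present paper is to obtain both this
property and the shape of $L$ directly from the eigenvalue distribution.

Section \ref{sec:two} explains the method for the GUE. Section
\ref{sec:three} treats the four other ensembles, including the GOE of odd
size. Section \ref{sec:concl} compares the argument with the earlier ones. The
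$1/N$-expansions and the conjecture of Ref.~[\onlinecite{kb}] are separate
from the exact formulas and are not considered here; for the GOE and GSE
expansions see also Ref.~[\onlinecite{ffg}].

\section{The unitary Ensemble}
\label{sec:two}

The real energy $E$ is fixed throughout, and a Hermite polynomial written
without argument is evaluated at $E$. We put
\begin{equation*}
  (F,G)=\int_{-\infty}^{\infty}F(y)G(y)\,\e^{-y^2}\D y\,,\qquad
  h_k=2^kk!\sqrt\pi\,,
\end{equation*}
and use the standard relations\cite{szego}
\begin{equation}
  (H_j,H_k)=h_k\delta_{jk}\,,\qquad
  2yH_k(y)=H_{k+1}(y)+2kH_{k-1}(y)\,,\qquad
  \bigl(\e^{-y^2}H_k(y)\bigr)'=-\e^{-y^2}H_{k+1}(y)\,,
  \label{herm}
\end{equation}
together with the Christoffel-Darboux formula
\begin{equation}
  K_l(y):=\sum_{k=0}^{l-1}\frac{H_k(E)H_k(y)}{h_k}
  =\frac{H_l(E)H_{l-1}(y)-H_{l-1}(E)H_l(y)}{2h_{l-1}(E-y)}\,,\qquad
  K_l(E)=\frac{H_l^2-H_{l+1}H_{l-1}}{2h_{l-1}}\,.
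  \label{cd}
\end{equation}
By orthogonality, $K_l$ is the only polynomial of degree less than $l$ such
that $(K_l,f)=f(E)$ for all polynomials $f$ of degree less than $l$.

The GUE consists of the hermitian $N\times N$ matrices $M$ with weight
$\exp(-\tr M^2)$. Its eigenvalues, listed in random order, have the
density\cite{mehta}
\begin{equation}
  P(\lambda)=\mathrm{const}\prod_{1\le i<j\le m}|\lambda_i-\lambda_j|^\beta
  \prod_{i=1}^m\e^{-\gamma\lambda_i^2}
  \label{jpd}
\end{equation}
with $(m,\beta,\gamma)=(N,2,1)$. We keep the three parameters general for the
moment. The value of the constant will never be needed.

Single out the level $y=\lambda_1$ and set
$q(x)=\prod_{j\ge2}(x-\lambda_j)$. Collecting the factors that contain $y$, we
write
\begin{equation}
  mP(\lambda)\,\D\lambda=\e^{-\gamma y^2}|q(y)|^\beta\,\D y\,
  \D\mu(\lambda_2,\dots,\lambda_m)\,.
  \label{split}
\end{equation}
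The measure $\mu$ again has a density of the form (\ref{jpd}), with $m-1$
levels, but it is not normalized. Integration against it is denoted by
$\langle\cdots\rangle_\mu$. (An empty product is $1$, and a measure on no
variables is a constant.) The DOS is the marginal density of $\lambda_1$, so
\begin{equation}
  m\dos=\e^{-\gamma E^2}\bigl\langle|q(E)|^\beta\bigr\rangle_\mu\,.
  \label{marg}
\end{equation}

The levels are distinct with probability one. Hence every polynomial $f$ of
degree less than $m$ satisfies Lagrange's formula
\begin{equation}
  f(E)=\sum_{i=1}^mf(\lambda_i)\frac{q_i(E)}{q_i(\lambda_i)}\,,\qquad
  q_i(x)=\prod_{j\ne i}(x-\lambda_j)\,.
  \label{lagr}
\end{equation}
We integrate this against $P$. For $\beta\ge1$ each term is integrable,
because $P$ cancels its denominator. By symmetry all $m$ terms contribute as
much as the first, for which $q_1=q$. Thus (\ref{split}) gives
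\begin{equation}
  f(E)=\int f(y)\left\langle q(E)\frac{|q(y)|^\beta}{q(y)}\right\rangle_{\!\mu}
  \e^{-\gamma y^2}\D y\qquad(\deg f<m)\,.
  \label{avg}
\end{equation}

For the GUE this says that $(L,f)=f(E)$ for $\deg f<N$, where
$L(y)=\langle q(E)q(y)\rangle_\mu$. Since $L$ is a polynomial of degree less
than $N$, it equals $K_N$. By (\ref{marg}) we have $N\dos=\e^{-E^2}L(E)$, that
is,
\begin{equation}
  \dos=\frac{\e^{-E^2}}{2^NN!\sqrt\pi}\left(H_N^2-H_{N+1}H_{N-1}\right).
  \label{gue}
\end{equation}

\section{The other Ensembles}
\label{sec:three}

From now on the matrices have size $2N$ and weight $\exp(-\frac12\tr M^2)$. In
the GOE they are real symmetric. In the other three cases
\begin{equation*}
  M=\begin{pmatrix}A&B\\B^\dagger&\pm A^T\end{pmatrix},\qquad A=A^\dagger\,,
\end{equation*}
with complex $N\times N$ blocks. The GSE has the upper sign and $B^T=-B$.
Class D has the lower sign and $B^T=-B$, and Class C has the lower sign and
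$B^T=B$.

The eigenvalue distributions are the standard ones.\cite{mehta,altz} The GOE
has the density (\ref{jpd}) with $(m,\beta,\gamma)=(2N,1,\frac12)$. The GSE
has $N$ doubly degenerate levels, with the density (\ref{jpd}) for
$(m,\beta,\gamma)=(N,4,1)$. In Class D ($s=0$) and Class C ($s=1$) the
spectrum is $\pm\lambda_1,\dots,\pm\lambda_N$. With random order and random
signs, the $\lambda_i$ have the density
\begin{equation}
  P(\lambda)=\mathrm{const}\prod_{i<j}(\lambda_i^2-\lambda_j^2)^2
  \prod_{i=1}^N\lambda_i^{2s}\e^{-\lambda_i^2}\,.
  \label{jpdcd}
\end{equation}
These densities are just the weight times the Jacobian of the diagonalization
$M=U\Lambda U^\dagger$, in which each independent real parameter of an
off-diagonal entry $M_{ab}$ contributes a factor
$|\Lambda_{aa}-\Lambda_{bb}|$. In all cases the DOS is the marginal density of
$\lambda_1$.

For the GOE and the GSE we need the Hermite coefficients of the two functions
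\begin{equation*}
  u(y)=\e^{y^2/2}\,,\qquad
  g(y)=\e^{y^2/2}\int_0^y\e^{-t^2/2}\D t
  =\sqrt{\frac\pi2}\,\e^{y^2/2}\erf\frac y{\sqrt2}\,.
\end{equation*}
For $F=u$ or $F=g$, integration by parts gives $(F',H_k)=(F,H_{k+1})$. The
recurrence in (\ref{herm}) then gives
\begin{equation*}
  (F,H_{k+1})=2k\,(F,H_{k-1})+2\,(F'-yF,H_k)\,.
\end{equation*}
Now $u'-yu=0$, $g'-yg=1$ and $(u,H_0)=\sqrt{2\pi}$. Therefore
\begin{equation}
  (u,H_{2k})=\sqrt{2\pi}\,\frac{(2k)!}{k!}\quad(k\ge0)\,,\qquad
  (g,H_{2k-1})=2^{2k-1}(k-1)!\sqrt\pi\quad(k\ge1)\,.
  \label{coef}
\end{equation}
The remaining coefficients vanish, since $u$ is even and $g$ is odd.

\subsection*{The orthogonal Ensemble}

Set
\begin{equation*}
  S(y)=\langle q(E)\sgn q(y)\rangle_\mu\,,\qquad L(y)=\e^{y^2/2}S(y)\,.
\end{equation*}
Equations (\ref{avg}) and (\ref{marg}) then take the same form as for the GUE:
\begin{equation}
  (L,f)=f(E)\quad(\deg f<m)\,,\qquad m\dos=\e^{-E^2}L(E)\,.
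  \label{rep1}
\end{equation}
This time $L$ is not a polynomial, and we first determine its shape.

The step function $\sgn q(y)$ jumps by $2\sgn q'(\lambda_j)$ at each of the
points $\lambda_2,\dots,\lambda_m$. Its increment from $0$ to $y$ is the sum
of the jumps in between, with the opposite sign if $y<0$. By symmetry the
$m-1$ levels contribute equally to $S(y)-S(0)$, so consider $t=\lambda_2$. Put
$r(x)=\prod_{j\ge3}(x-\lambda_j)$. Then $q(E)=(E-t)r(E)$ and $q'(t)=r(t)$, and
as in (\ref{split}) we have
$\D\mu=\e^{-t^2/2}|r(t)|\,\D t\,\D\nu(\lambda_3,\dots,\lambda_m)$. The sign of
the jump removes the absolute value:
\begin{equation}
  S(y)-S(0)=\int_0^y2(m-1)(E-t)\,\langle r(E)r(t)\rangle_\nu\;
  \e^{-t^2/2}\,\D t\,.
  \label{jump}
\end{equation}
The factor in front of the Gaussian is a polynomial in $t$ of degree less than
$m$. By removing leading terms one after another, we can write it as
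$R'(t)-tR(t)+a$, with a polynomial $R$ of degree less than $m-1$ and a
constant $a$. Since $(R'-tR)\e^{-t^2/2}$ is the derivative of $R\,\e^{-t^2/2}$,
there is a constant $b$ with
\begin{equation}
  S(y)=R(y)\e^{-y^2/2}+a\int_0^y\e^{-t^2/2}\D t+b\,,\qquad\text{i.e.}\qquad
  L=R+ag+bu\,.
  \label{shape}
\end{equation}
For $m=2N$ the degree of $q$ is odd. Dominated convergence gives
$S(+\infty)=-S(-\infty)$, and so $b=0$.

By (\ref{coef}), the function
\begin{equation*}
  \tilde g(y)=g(y)-\sum_{k=1}^{N-1}\frac{2\,k!}{(2k)!}H_{2k-1}(y)
\end{equation*}
is orthogonal to all polynomials of degree less than $2N-1$. Write
$L=\tilde R+a\tilde g$, where $\deg\tilde R<2N-1$. Using (\ref{rep1}) with
$\deg f<2N-1$ we find $\tilde R=K_{2N-1}$. Using it with $f=H_{2N-1}$ we find
$a\,(g,H_{2N-1})=H_{2N-1}(E)$. Hence
\begin{equation*}
  L(y)=K_{2N-1}(y)+\frac{H_{2N-1}(E)}{2^{2N-1}(N-1)!\sqrt\pi}\,\tilde g(y)\,,
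\end{equation*}
and at $y=E$ we obtain
\begin{multline}
  \dos=\frac{\e^{-E^2}}{4^NN\sqrt\pi}\Biggl(
  \frac{H_{2N-1}^2-H_{2N}H_{2N-2}}{(2N-2)!}\\
  -\frac{H_{2N-1}}{(N-1)!}\biggl(\sum_{k=1}^{N-1}\frac{2\,k!}{(2k)!}H_{2k-1}
  -\sqrt{\frac\pi2}\,\e^{E^2/2}\erf\frac E{\sqrt2}\biggr)\Biggr).
  \label{goe}
\end{multline}

Real symmetric matrices of odd size $m=2N+1$ need no further work. Equations
(\ref{rep1})--(\ref{shape}) still hold, but now $S(+\infty)=S(-\infty)$, so
that $a=0$. The last step, with $u$ in place of $g$, gives
\begin{equation*}
  \dos=\frac{\e^{-E^2}}{2N+1}\Biggl(K_{2N}(E)+\frac{N!\,H_{2N}}{(2N)!\sqrt\pi}
  \biggl(\frac{\e^{E^2/2}}{\sqrt2}-\sum_{k=0}^{N-1}\frac{H_{2k}}{4^kk!}\biggr)
  \Biggr).
\end{equation*}

\subsection*{The symplectic Ensemble}

Every level is a double eigenvalue, so we interpolate with double nodes. For
$\deg f<2N$, Hermite's interpolation formula reads
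\begin{equation}
  f(E)=\sum_{i=1}^N\frac{q_i(E)^2}{q_i(\lambda_i)^2}
  \left\{f(\lambda_i)+(E-\lambda_i)\left(f'(\lambda_i)
  -2\frac{q_i'(\lambda_i)}{q_i(\lambda_i)}f(\lambda_i)\right)\right\}.
  \label{hint}
\end{equation}
(Both sides are polynomials in $E$ of degree less than $2N$, with the same
value and slope at each $\lambda_i$.) We average as before. With
$y=\lambda_1$, the first term multiplied by the factor $q(y)^4$ from
(\ref{split}) is the polynomial
\begin{equation*}
  \tau(y)f'(y)-\tau'(y)f(y)\,,\qquad\text{where}\quad
  \tau(y)=(E-y)\,q(E)^2q(y)^2\,.
\end{equation*}
Thus $f(E)=(T,f')-(T',f)$, where $T(y)=\langle\tau(y)\rangle_\mu$ is a
polynomial of degree less than $2N$. One integration by parts turns this into
\begin{equation}
  (L,f)=f(E)\quad(\deg f<2N)\,,\qquad L(y)=2\bigl(yT(y)-T'(y)\bigr)\,.
  \label{rep4}
\end{equation}
Since $T(E)=0$ and $T'(E)=-\langle q(E)^4\rangle_\mu$, Eq.~(\ref{marg}) gives
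$2N\dos=\e^{-E^2}L(E)$.

The polynomial $L$ has degree at most $2N$. By (\ref{rep4}) it therefore has
the form $L(y)=K_{2N}(y)+aH_{2N}(y)$. The constant $a$ is fixed by
\begin{equation*}
  (L,u)=-2\int\bigl(T(y)\,\e^{-y^2/2}\bigr)'\,\D y=0\,.
\end{equation*}
In view of (\ref{coef}), this condition is
\begin{equation*}
  \sqrt2\sum_{k=0}^{N-1}\frac{H_{2k}(E)}{4^kk!}
  +a\sqrt{2\pi}\,\frac{(2N)!}{N!}=0\,.
\end{equation*}
Solving for $a$ and setting $y=E$, we obtain
\begin{equation}
  \dos=\frac{\e^{-E^2}}{(2N)!\sqrt\pi}\left(
  \frac{H_{2N}^2-H_{2N+1}H_{2N-1}}{4^N}
  -\frac{N!}{2N}H_{2N}\sum_{k=0}^{N-1}\frac{H_{2k}}{4^kk!}\right).
  \label{gse}
\end{equation}

\subsection*{Class D}

The two classes $s=0,1$ can be handled together. Let $V_s$ be the span of
$x^s,x^{s+2},\dots,x^{s+2N-2}$, and redefine
\begin{equation*}
  q_i(x)=x^s\prod_{j\ne i}(x^2-\lambda_j^2)\,,\qquad q=q_1\,.
\end{equation*}
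Formula (\ref{lagr}) then holds with $m=N$ for all $f\in V_s$, by Lagrange
interpolation of $f(x)/x^s$ in the variable $x^2$. The density (\ref{jpdcd})
splits as in (\ref{split}), with $(m,\beta,\gamma)=(N,2,1)$. Exactly as for
the GUE, $L(y)=\langle q(E)q(y)\rangle_\mu$ belongs to $V_s$, satisfies
$(L,f)=f(E)$ for $f\in V_s$, and gives $N\dos=\e^{-E^2}L(E)$. The $H_{2k+s}$
with $0\le k<N$ form an orthogonal basis of $V_s$, so
\begin{equation}
  \dos=\frac{\e^{-E^2}}N\sum_{k=0}^{N-1}\frac{H_{2k+s}^2}{h_{2k+s}}\,.
  \label{cdsum}
\end{equation}

This is the DOS of both classes. It remains only to rewrite it in the form
given in Ref.~[\onlinecite{kb}], and by continuity we may take $E\ne0$. With
$l=2N-1+s$, the sum in (\ref{cdsum}) equals
$\frac12\bigl(K_l(E)+(-1)^sK_l(-E)\bigr)$. Hence (\ref{cd}) gives
\begin{equation}
  \dos=\frac{\e^{-E^2}}{4Nh_{l-1}}
  \left(H_l^2-H_{l+1}H_{l-1}+\frac{H_lH_{l-1}}E\right).
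  \label{cdclosed}
\end{equation}

For Class D we have $l=2N-1$. Let $c_k=(-1)^kk!/(2k)!$, so that
$c_{k-1}=-2(2k-1)c_k$. Two applications of the recurrence in (\ref{herm}) show
that for $k\ge1$
\begin{equation*}
  2E^2c_kH_{2k}=c_k(EH_{2k+1}+H_{2k})-c_{k-1}(EH_{2k-1}+H_{2k-2})\,.
\end{equation*}
Summation gives $c_{N-1}(EH_{2N-1}+H_{2N-2})=1+2E^2\sum_{k=0}^{N-1}c_kH_{2k}$.
We use this for the first and third terms in (\ref{cdclosed}). Since
$4Nh_{2N-2}c_{N-1}=(-1)^{N-1}4^NN!\sqrt\pi$, the result is
\begin{multline}
  \dos=\frac{(-1)^{N-1}\e^{-E^2}}{4^NN!\sqrt\pi}\Biggl(
  \frac{(-1)^N(N-1)!}{(2N-2)!}H_{2N}H_{2N-2}\\
  +2EH_{2N-1}\biggl(\sum_{k=1}^{N-1}\frac{(-1)^kk!}{(2k)!}H_{2k}
  +1+\frac1{2E^2}\biggr)\Biggr).
  \label{cld}
\end{multline}

\subsection*{Class C}

Here $l=2N$. By the recurrence, the bracket in (\ref{cdclosed}) equals
$(H_{2N}H_{2N+1}-H_{2N+2}H_{2N-1})/(2E)$. Let $d_k=(-1)^k/(4^kk!)$, so that
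$d_{k-1}=-4kd_k$. Then $2Ed_kH_{2k}=d_kH_{2k+1}-d_{k-1}H_{2k-1}$ for $k\ge1$,
and summation gives
\begin{equation*}
  \frac{H_{2j+1}}{2E}=\frac1{d_j}\sum_{k=0}^jd_kH_{2k}\,.
\end{equation*}
We use this for $j=N$ and $j=N-1$. Since
$4Nh_{2N-1}d_N=(-1)^N(2N)!\sqrt\pi/N!$, we arrive at
\begin{equation}
  \dos=\frac{(-1)^NN!\,\e^{-E^2}}{(2N)!\sqrt\pi}\left(
  H_{2N}\sum_{k=0}^N\frac{(-1)^kH_{2k}}{4^kk!}
  +\frac{H_{2N+2}}{4N}\sum_{k=0}^{N-1}\frac{(-1)^kH_{2k}}{4^kk!}\right).
  \label{clc}
\end{equation}
This completes the proof of all five formulas.

\section{Conclusions}
\label{sec:concl}

The exact DOS of the five ensembles follows from averaging an interpolation
formula whose nodes are the eigenvalues. The nodes are simple for the GUE and
the GOE, double for the GSE, and paired by reflection for Class C/D.

The proof is short because the integrals over the remaining levels are never
carried out. We use only that $\langle q(E)q(y)\rangle_\mu$,
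$\langle r(E)r(y)\rangle_\nu$ and $\langle q(E)^2q(y)^2\rangle_\mu$ are
polynomials in $y$ with an evident bound on the degree. The interpolation
identity then supplies the coefficients, including the normalization.

The saving is largest for the GOE and the GSE. The passage to a Pfaffian is
replaced by the average of (\ref{lagr}) or (\ref{hint}). The inversion of the
moment matrix is replaced by one scalar equation, which comes from the test
function $H_{2N-1}$ for the GOE and from $\e^{y^2/2}$ for the GSE. The answer
appears at once as a unitary density plus a single correction, so no
resummation is needed, and the GOE of odd size is covered by the same
calculation.

\begin{thebibliography}{99}

\bibitem{mehta} M.~L. Mehta, \emph{Random Matrices}, 2nd ed. (Academic Press,
  San Diego, 1991). The joint densities are in Chap.~3.

\bibitem{kb} F.~Kalisch and D.~Braak, \emph{Exact density of states for finite
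  Gaussian random matrix ensembles via supersymmetry},
  arXiv:cond-mat/0201585.

\bibitem{altz} A.~Altland and M.~R. Zirnbauer, Phys. Rev. B \textbf{55}, 1142
  (1997).

\bibitem{tw} C.~A. Tracy and H.~Widom, J. Stat. Phys. \textbf{92}, 809 (1998),
  arXiv:solv-int/9804004.

\bibitem{lnv} G.~Livan, M.~Novaes and P.~Vivo, \emph{Introduction to Random
  Matrices: Theory and Practice}, arXiv:1712.07903, Chap.~12.

\bibitem{afnm} M.~Adler, P.~J. Forrester, T.~Nagao and P.~van Moerbeke, J.
  Stat. Phys. \textbf{99}, 141 (2000), arXiv:solv-int/9907001.

\bibitem{widom} H.~Widom, J. Stat. Phys. \textbf{94}, 347 (1999),
  arXiv:solv-int/9804005.

\bibitem{ggk} J.~Gr\"onqvist, T.~Guhr and H.~Kohler, \emph{The $k$-point
  random matrix kernels obtained from one-point supermatrix models},
  arXiv:math-ph/0402018.

\bibitem{shamis} M.~Shamis, \emph{Density of states for GUE, GOE, and
  interpolating ensembles through supersymmetric approach}, arXiv:1307.3698.

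\bibitem{rf} A.~A. Rahman and P.~J. Forrester, \emph{Linear differential
  equations for the resolvents of the classical matrix ensembles},
  arXiv:1908.04963.

\bibitem{ez} S.~M. Ermakov and V.~G. Zolotukhin, Theory Probab. Appl.
  \textbf{5}, 428 (1960).

\bibitem{kl} A.~Kassel and T.~L\'evy, \emph{On the mean projection theorem for
  determinantal point processes}, arXiv:2203.04628.

\bibitem{cms} C.~Cama\~no, R.~A. Meyer and K.~Shu, \emph{Debiasing polynomial
  and Fourier regression}, arXiv:2508.05920.

\bibitem{zj} P.~Zinn-Justin, \emph{Universality of correlation functions of
  hermitian random matrices in an external field}, arXiv:cond-mat/9705044.

\bibitem{bs} A.~Borodin and E.~Strahov, \emph{Averages of characteristic
  polynomials in random matrix theory}, arXiv:math-ph/0407065.

\bibitem{ffg} P.~J. Forrester, N.~E. Frankel and T.~M. Garoni,
  \emph{Asymptotic form of the density profile for Gaussian and Laguerre
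  random matrix ensembles with orthogonal and symplectic symmetry},
  arXiv:math-ph/0508031.

\bibitem{szego} G.~Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed. (American
  Mathematical Society, Providence, 1975), Sec.~5.5.

\end{thebibliography}

\end{document}
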